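# Root-exponential chattering between two mixed control-state constraints in a boundary control problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the optimal control of a planar elliptic boundary control problem with finitely many mixed constraints can pass from one constraint to another infinitely often. It can. We construct a strongly convex linear-quadratic problem on the disc, with analytic boundary data and with the indicator function of an arc as parameter, whose $n$-th switching point lies at distance $\exp(-(1+o(1))\pi\sqrt{2n})$ from an end of the arc. We also show that the rate is quantized. Suppose that the boundary data are analytic, the parameter is piecewise analytic, and the state and adjoint state are harmonic near a nondegenerate junction of a free arc with two constraints. If switching points accumulate there, their distances to the junction are $\exp(-(1+o(1))\pi\sqrt{2n/j})$ for a positive integer $j$.

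**Key words.** Boundary control · Mixed control-state constraints · Fuller phenomenon · Switching points · Nevanlinna functions.

**AMS Subject Classifications.** 49K20 · 49N60 · 30E25

## 1 Introduction

Let $\Omega\subset\mathbb R^2$ be a bounded $C^{1,1}$ domain, $\Gamma=\partial\Omega$, and $\lambda\in L^\infty(\Gamma)$. We study the problem $(P(\lambda))$ of Son and Dao [13]: among controls $u\in L^2(\Gamma)$ and states $y\in H^1(\Omega)\cap C(\overline\Omega)$, minimize

$$\int_\Omega L(x,y)\,dx+\int_\Gamma\Big(\ell(x,y,\lambda)+\alpha(\lambda)u+\tfrac12\beta(\lambda)u^2\Big)ds \tag{1.1}$$

subject to

$$Ay=0\ \text{ in }\Omega,\qquad \partial_\nu y+h(x,y,\lambda)=u+\lambda\ \text{ on }\Gamma, \tag{1.2}$$

$$g_i(x,y,\lambda)+u\le0\ \text{ a.e. on }\Gamma,\qquad i=1,\dots,m. \tag{1.3}$$

Here $A$ is a symmetric uniformly elliptic operator in divergence form with zero-order coefficient $a_0\ge0$, $a_0\not\equiv0$, and $\partial_\nu$ is its conormal derivative.

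The $L^\infty$ stability theorem of [13] rests on an assumption called (H5) there. It requires $\Gamma$ to be covered by measurable sets $\Gamma_i$ on which $g_i$, evaluated along the optimal state, exceeds the other constraint functions by a fixed margin. Related separation conditions occur in [1, 7]. On an arc where the data are continuous, the margin forbids any change of the leading constraint. This raises a question: *without the margin, can the leading constraint change infinitely often for piecewise analytic data, and if so, at what rate?*

The regularity theory for mixed constraints gives Lipschitz continuity of controls under suitable hypotheses [10, 12], which says nothing about the number of switches. For the planar Signorini problem with analytic data, the contact set has finitely many components by a theorem of Lewy [8]; see also [3]. Infinitely many switches, or chattering, are known in the control of ordinary differential equations [4, 11, 15]. In the classical examples the switching times form a geometric progression. Christof [2] constructed a chattering bang-bang control for a parabolic problem by a suitable choice of the target. We know of no earlier example or switching law for (1.1)–(1.3), where the cost is strongly convex in $u$ and every constraint is solved for $u$.

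We prove that chattering does occur in this problem. We also show that, at junctions satisfying (A1)–(A4) below, it is never geometric: the distances $s_n$ of the switching points from the junction satisfy

$$\log(1/s_n)\sim\pi\sqrt{2n/j}$$

with a positive integer $j$. In our example $j=1$. Clustering of this type is familiar from Newman's rational approximation of $|x|$ [9, 14], and we use his product in one step.

The main tool is the product of the complex gradients of the state and the adjoint state, an analogue of the Hopf differential. Its imaginary part on $\Gamma$ is essentially the derivative of the Hamiltonian. The Hamiltonian has opposite signs on the two sides of the junction, which brings Nevanlinna functions into play.

Section 2 contains the assumptions and the two theorems, and Section 3 their proofs.

## 2 Assumptions and the main results

Given a state $y$, we abbreviate $g_i(x,y(x),\lambda(x))$ to $g_i[x]$, and similarly for other functions.

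**Definition 2.1.** A feasible pair $(y,u)$ is *stationary* if there are $\vartheta\in H^1(\Omega)\cap C(\overline\Omega)$ and $e_1,\dots,e_m\in L^2(\Gamma)$ such that

$$A\vartheta=-L_y[\cdot]\ \text{ in }\Omega,\qquad \partial_\nu\vartheta+h_y[\cdot]\vartheta=-\ell_y[\cdot]-\sum_i g_{iy}[\cdot]e_i\ \text{ on }\Gamma,$$

$$E:=\sum_i e_i=\vartheta-\alpha(\lambda)-\beta(\lambda)u,\qquad e_i\ge0,\qquad e_i\,(g_i[\cdot]+u)=0 .$$

For $\beta>0$ these conditions give $u=\min\{(\vartheta-\alpha)/\beta,-g_1[\cdot],\dots,-g_m[\cdot]\}$. We always use this representative of $u$.

Fix a stationary pair and a point of $\Gamma$. Identify nearby points of $\Gamma$ with their signed arc length $x$, so that the fixed point is $x=0$. We assume the following.

**(A1)** Near this point, $\Gamma$ is real analytic, $A=-\Delta$ and $L_y=0$.

**(A2)** For $x$ near $0$, the functions $\ell,h,g_1,g_2,\alpha,\beta$ are real analytic in all variables, and $\beta>0$. For small $\pm x>0$ we have $\lambda=\lambda^\pm$, where $\lambda^\pm$ are analytic near $0$.

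**(A3)** No constraint is active for small $x<0$. The constraints with $i\ge3$ are inactive for small $x>0$, and $g_1[0+]=g_2[0+]$.

**(A4)** The jump $\kappa=(\ell_y+h_y\vartheta)[0-]-(\ell_y+h_y\vartheta)[0+]$ satisfies

$$g_{1y}[0+]\,E(0+)<\kappa<g_{2y}[0+]\,E(0+).$$

Assumption (A3) describes a tie of the kind that (H5) excludes. Assumption (A4) is a strict complementarity condition. It says that $E(0+)$ can be split into two positive multipliers for which the Neumann datum of $\vartheta$ would have no jump. It implies $E(0+)>0$ and $g_{1y}[0+]<g_{2y}[0+]$.

**Theorem 2.1.** *Let a stationary pair satisfy (A1)–(A4). Then exactly one of the following holds for some $a>0$.*

1. *One of the first two constraints is active throughout $(0,a)$, and the other is inactive there.*
2. *Both are active throughout $(0,a)$.*
3. *There are points $a=s_0>s_1>s_2>\cdots\to0$ such that the two constraints are active alternately on the intervals $(s_{n+1},s_n)$, and simultaneously only on a null set. Moreover, there is an integer $j\ge1$ such that*

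$$\lim_{n\to\infty}\frac{\log(1/s_n)}{\sqrt n}=\pi\sqrt{\frac2j},\qquad \frac1r\int_0^r\big|g_2[x]-g_1[x]\big|\,dx=r^{2j+2+o(1)}\quad(r\to0). \tag{2.1}$$

For the example, let $\Omega$ be the unit disc and let $x\in(-\pi,\pi]$ be the angle on $\Gamma$. Let $A=-\Delta+a_0$, where $a_0$ is the indicator function of the concentric disc of radius $1/2$. Take

$$\begin{gathered}L=h=0,\qquad \ell=-\lambda y,\qquad \beta=1,\qquad \alpha(\lambda)=\alpha_0+(1-2/\eta)\lambda,\\ g_1=\lambda-d(1-\lambda),\qquad g_2=g_1+\eta\,(y-\psi(x)),\qquad \lambda=\mathbf 1_{(0,1)} .\end{gathered}\tag{2.2}$$

**Theorem 2.2.** *There are numbers $\alpha_0\in\mathbb R$ and $\eta,d>0$, and a trigonometric polynomial $\psi$ of degree three, for which the unique solution of the problem with data (2.2) satisfies (A1)–(A4) and alternative 3 with $j=1$. Thus*

$$s_n=\exp\big(-(1+o(1))\,\pi\sqrt{2n}\,\big).$$

**Remark 2.1.** The example satisfies (H1)–(H4) and the second-order condition of [13]; only (H5) fails. Its multipliers have unbounded variation, since each alternates between $0$ and values close to $2/\eta$. The coefficients are specially chosen, and we make no claim of genericity. We also leave open whether values $j\ge2$ occur.

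## 3 Proof of the main results

We prove Theorem 2.1 through a sequence of lemmas and then construct the example. The number $a\in(0,1]$ may be decreased finitely many times. The letters $C,c$ denote positive constants, and $f\asymp g$ means $cg\le f\le Cg$. Standard facts on Hardy spaces and harmonic measure are in [5].

The arc length parametrization extends to a conformal map whose derivative has modulus one on the real axis. After a reflection if necessary, we may therefore regard $y$ and $\vartheta$ as harmonic functions in a half-disc $D_r=\{|z|<r,\ \operatorname{Im}z>0\}$ with $r>a$. Then $\partial_\nu=-\partial/\partial(\operatorname{Im}z)$, and both Neumann data are bounded.

For $v\in L^\infty(-a,a)$ put

$$\mathcal Sv(z)=-\frac1\pi\int_{-a}^a\log|z-s|\,v(s)\,ds .$$

This function is locally $C^{1/2}$ and has Neumann datum $v$. By reflection, any harmonic $H^1$ function with the same datum differs from $\mathcal Sv$ by a function harmonic across $(-a,a)$.

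If $v(s)=O(|s|^{1/2})$, then for real $x$

$$\begin{gathered}\mathcal Sv(x)=\mathcal Sv(0)+\frac x\pi\int_{-a}^a\frac{v(s)}s\,ds+\mathcal Rv(x),\\ \mathcal Rv(x):=-\frac1\pi\int_{-a}^a\Big(\log\Big|1-\frac xs\Big|+\frac xs\Big)v(s)\,ds=O(|x|^{3/2}),\end{gathered}\tag{3.1}$$

where the bound follows by scaling. If $w$ is bounded and vanishes for $s<0$, splitting the integral at $s=x>0$ gives

$$\mathcal Sw(0)-\mathcal Sw(-x)=\frac x\pi W(x)+O(x),\qquad W(x):=\int_x^a w(s)\frac{ds}s . \tag{3.2}$$

**Lemma 3.1.** *There are functions $Y,\Theta$, harmonic near $0$, and a function $H(x,\sigma,p)$ with the following properties. Put $\sigma=y-Y$, $p=\vartheta-\Theta$, $v=\partial_\nu\sigma$, and $w=-\partial_\nu p$ for $x>0$.*

*(i) $\sigma(0)=0$. For $x>0$, the difference $g_2[x]-g_1[x]$ has the sign of $\sigma(x)$ and comparable modulus.*

*(ii) $v=H_p$ a.e., and $\partial_\nu p=H_\sigma$ a.e. outside $\{x>0:\sigma(x)=0\}$.*

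*(iii) For $x<0$,*

$$H=\frac{p^2}{2\beta}+O(|p\sigma|+\sigma^2),\quad H_p=\frac p\beta+O(|\sigma|),\quad H_\sigma=O(|p|+|\sigma|),\quad H_x=O(p^2+\sigma^2).$$

*(iv) For $x>0$, the functions $H,H_p,H_x$ are $O(|\sigma|)$. If $p(0)=0$, then $-H\asymp|\sigma|$, and $w\operatorname{sign}\sigma\ge c$ a.e. where $\sigma\ne0$.*

**Proof.** By (A3) and (A4), the equation $g_1(x,\psi,\lambda^+)=g_2(x,\psi,\lambda^+)$ has an analytic solution $\psi(x)$ with $\psi(0)=y(0)$. Define

$$\mathcal H^\pm(x,y,\vartheta)=\vartheta(u+\lambda-h)-\ell-\alpha u-\tfrac12\beta u^2 ,$$

with $\lambda=\lambda^-$, $u=(\vartheta-\alpha)/\beta$ in $\mathcal H^-$, and $\lambda=\lambda^+$, $u=-\max(g_1,g_2)$ in $\mathcal H^+$. Since $E(0+)>0$, stationarity gives $\partial_\nu y=\mathcal H^\pm_\vartheta$ for $\pm x>0$. It also gives $\partial_\nu\vartheta=\mathcal H^\pm_y$, except where $x>0$ and $y=\psi$.

Analytic Cauchy data $f_0,f_1$ are attained by the harmonic function $\operatorname{Re}\big(f_0(z)+\mathrm i\int_0^zf_1\big)$. Choose $Y$ with $Y=\psi$ and $\partial_\nu Y=\mathcal H^+_\vartheta(x,\psi)$ on the real axis; this derivative does not depend on $\vartheta$. Choose the Cauchy data of $\Theta$ so that

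$$\mathcal H^-_\vartheta(x,\psi,\Theta)=\partial_\nu Y,\qquad \partial_\nu\Theta=\mathcal H^-_y(x,\psi,\Theta).$$

This is possible because $\mathcal H^-_\vartheta$ is affine in $\vartheta$ with slope $1/\beta$. For $\pm x>0$ set

$$H=\mathcal H^\pm(x,Y+\sigma,\Theta+p)-\mathcal H^\pm(x,Y,\Theta)-p\,\partial_\nu Y-\sigma\,\partial_\nu\Theta .$$

Then (i) and (ii) hold. For $x<0$, $H$ is analytic, vanishes to second order at $\sigma=p=0$, and equals $p^2/2\beta$ when $\sigma=0$. This gives (iii).

For $x>0$, $H(x,0,p)=0$, and $H$ is analytic on each of the sets $\pm\sigma\ge0$. If $p(0)=0$, then as $(x,\sigma,p)\to0$ the derivative $-H_\sigma$ tends to $g_{2y}[0+]E(0+)-\kappa>0$ for $\sigma>0$. For $\sigma<0$ it tends to $g_{1y}[0+]E(0+)-\kappa<0$. This gives (iv). ∎

The next lemma is used in both theorems. In the variable $\log(1/x)$, the quotient $\sigma/x^2$ behaves, up to bounded errors, like a solution of the unstable equation $\ddot Z=\operatorname{sign}Z$.

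**Lemma 3.2.** *Let $c_0,K>0$. Let $v,w$ be any measurable functions such that, with $W$ as in (3.2),*

$$|w(s)|\le K,\qquad |v(-s)-c_0sW(s)|\le Ks,\qquad |v(s)|\le Ks^{3/2}\qquad(0<s<a).$$

*Then the following hold with $C=C(a,c_0,K)$.*

*(i) $|\mathcal Rv(x)|\le Cx^2(1+\log^2x)$ on $(0,a/2]$.*

*(ii) Let $b\in\mathbb R$ and $Z\in C(0,a/2]$ satisfy $|Z-b-x^{-2}\mathcal Rv|\le K$. Suppose that $w\operatorname{sign}Z\ge1/K$ a.e. where $Z\neq0$. If $Z(\varepsilon)=0$, then $|Z|+|W|\le C$ on $[\varepsilon,a/2]$.*

**Proof.** The part of $\mathcal Rv$ coming from $s>0$ is $O(x^2)$, as one sees by splitting at $s=2x$. The other part is $x^2X(x)$, where

$$X(x)=\frac1\pi\int_0^af\Big(\frac xs\Big)\frac{v(-s)}s\,\frac{ds}s,\qquad f(\xi)=\frac{\xi-\log(1+\xi)}{\xi^2}.$$

We have $f(0)=\frac12$, $f(\infty)=0$ and $|\xi f'(\xi)|\le C\min(\xi,1/\xi)$. Also $v(-s)/s=c_0W(x)+O(1+|\log(x/s)|)$. Hence

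$$-xX'(x)=\frac{c_0}\pi f(x/a)W(x)+O(1)=c_1W(x)+O(1),\qquad c_1=\frac{c_0}{2\pi}.$$

Since $X(a/2)=O(1)$ and $|W|\le K\log(a/x)$, this proves (i).

For (ii), replace $X$ by $X+b$ and use the variable $t=\log(a/(2x))\ge0$. Let $t_*$ correspond to $\varepsilon$. For some $K_1\ge K$ independent of $b$,

$$|Z-X|\le K_1,\qquad |\dot X-c_1W|\le K_1,\qquad \dot W=w,\qquad |W|\le K_1\text{ at }t=0.$$

The region $\{X>K_1,\ c_1W>K_1\}$ is forward invariant, because $Z>0$ there and both $X$ and $W$ increase.

Choose $W_1$ with $c_1(W_1-K_1)>3K_1$. Suppose that $W>W_1+K_1$ somewhere in $[0,t_*]$. Then $W$ first reaches $W_1$ at a time $t_0<t_*-1$. We have $Z(t_0)\ge0$, since otherwise $W$ would be decreasing near $t_0$. So $X(t_0)\ge-K_1$, and $\dot X>2K_1$ on $[t_0,t_0+1]$. At time $t_0+1$ we are in the invariant region, contradicting $Z(t_*)=0$.

By symmetry, $|W|\le W_1+K_1$ on $[0,t_*]$. Hence $\dot X$ is bounded there, and subintervals without zeros of $Z$ have bounded length. This bounds $Z$. ∎

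If $\sigma$ has no zeros in some interval $(0,a)$, alternative 1 holds. If it vanishes identically in such an interval, alternative 2 holds. **For the rest of the proof of Theorem 2.1 we assume that neither is the case.**

**Lemma 3.3.** *We have $p(0)=0$. Moreover, $|\sigma(x)|\le Cx^2$ for $x>0$, and $|\sigma(x)|+|p(x)|\le C|x|$ for $x<0$.*

**Proof.** By Lemma 3.1 and Hölder continuity, $v(s)=c_*\mathbf 1_{s<0}+O(|s|^{1/2})$ with $c_*=p(0)/\beta(\lambda^-(0))$. By (3.1), for $x>0$ and some constant $c_{**}$,

$$\sigma(x)=\frac{c_*}\pi x\log x+c_{**}x+O(x^{3/2}).$$

The zeros of $\sigma$ accumulate at $0+$, so $c_*=c_{**}=0$. Thus $p(0)=0$, and (3.1) gives $\sigma=O(|x|^{3/2})$ on both sides.

For $s<0$ we now have $\partial_\nu p=O(|s|^{1/2})$. Hence (3.1) and (3.2) give $p(-x)=xW(x)/\pi+O(x)$. Apply Lemma 3.2 with $Z=\sigma/x^2$ and $b=0$, and let $\varepsilon\to0$ through zeros of $\sigma$. It shows that $Z$ and $W$ are bounded. ∎

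Let $F,P$ be holomorphic with $\operatorname{Re}F=\sigma$, $\operatorname{Re}P=p$ and $F(0)=P(0)=0$. Up to functions holomorphic across the real axis, $F'$ and $P'$ are Cauchy integrals of bounded functions. These integrals belong to every Hardy space with exponent in $(1,\infty)$. On the real axis, $F$ and $P$ are absolutely continuous, with

$$F'=\sigma'+\mathrm i\,\partial_\nu\sigma,\qquad P'=p'+\mathrm i\,\partial_\nu p .$$

For $\Phi\in\{F,P\}$ define

$$M_\Phi(r)=\max_{\overline{D_r}}|\Phi|+\Big(r\int_{-r}^r|\Phi'|^2\Big)^{1/2},\qquad \omega_\Phi(r)=\Big(r\int_{-r}^r|\operatorname{Im}\Phi'|^2\Big)^{1/2}+\frac1r\int_0^r|\operatorname{Re}\Phi(\pm x)|\,dx,$$

with the sign $+$ for $F$ and $-$ for $P$.

**Lemma 3.4.** *For every $\delta>0$ there is $C_\delta$ such that*

$$M_\Phi(r/2)\le\delta M_\Phi(r)+C_\delta\,\omega_\Phi(r). \tag{3.3}$$

*Consequently, if $\omega_\Phi\le C\omega$ for a positive continuous function with $\omega(r)\le C\omega(r/2)$, then $M_\Phi\le C\omega$.*

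**Proof.** If (3.3) fails, rescaling gives functions $\Phi_n$ on $D_1$ with

$$\Phi_n(0)=0,\qquad M_{\Phi_n}(1/2)=1,\qquad M_{\Phi_n}(1)\le1/\delta,\qquad \omega_{\Phi_n}(1)\to0.$$

The potentials $-\frac1\pi\int_{-1}^1\log(z-s)\operatorname{Im}\Phi_n'(s)\,ds$ tend to zero uniformly on $\overline{D_1}$, and their derivatives tend to zero in $L^2(\mathbb R)$. After subtracting them from $\Phi_n$, the imaginary parts on $(-1,1)$ are constants tending to zero. The differences therefore extend by reflection to a bounded holomorphic sequence in the unit disc. Every limit vanishes on a real interval, hence identically. So $M_{\Phi_n}(1/2)\to0$, a contradiction.

The last assertion follows by iterating (3.3) with small $\delta$. ∎

In particular, Lemma 3.3 gives

$$M_F(r)\le Cr^2,\qquad M_P(r)\le Cr. \tag{3.4}$$

We now use the Hamiltonian structure. By Lemma 3.1(ii), almost everywhere on the real axis,

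$$\operatorname{Im}(F'P')=\sigma'\partial_\nu p+p'\partial_\nu\sigma=\frac d{dx}H(x,\sigma,p)-H_x . \tag{3.5}$$

(On $\{x>0:\sigma=0\}$ all terms vanish a.e.) Put $q=|\sigma|$ for $x>0$ and $q=p^2+\sigma^2$ for $x<0$. For a constant $K_0$ define

$$\Psi_1(z)=\int_0^zF'P'\,d\zeta+\mathrm iK_0F(z)^2,\qquad \Psi(z)=\int_0^z\Psi_1(\zeta)\frac{d\zeta}\zeta .$$

We have $|H_x|+v^2\le Cq$ and $\operatorname{Im}F(x)=\int_0^xv$. Therefore

$$\operatorname{Im}\Psi_1(x)=H+K_0\sigma^2+O\Big(\Big|\int_0^xq\Big|\Big).$$

Take $K_0$ large and then $a$ small. Lemma 3.1 gives $-\operatorname{sign}(x)(H+K_0\sigma^2)\asymp q$. After integration against $dx/x$, the error term is at most $C|x|\int_0^xq\,ds/s$, and so it is absorbed. Hence

$$\operatorname{Im}\Psi(x)=-\operatorname{sign}(x)\,Q(x),\qquad Q(x)\asymp\int_0^xq(s)\frac{ds}s\ge0 . \tag{3.6}$$

It follows that

$$\int_{-r}^rq\le C\int_{-2r}^{2r}Q,\qquad \omega_F(r)\le C\Big(r\int_{-r}^rq\Big)^{1/2}+\frac1r\int_{-r}^rq . \tag{3.7}$$

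A *Nevanlinna function* is a holomorphic function in the upper half-plane with nonnegative imaginary part.

**Lemma 3.5.** *There are an odd integer $k\ge3$ and a positive $C^1$ function $\mu$ with the following properties.*

*(i) $k-1\le r\mu'(r)/\mu(r)\le k+1$, and $\mu(r)\sim|\Psi(\mathrm ir)|=o(r^2)$.*

*(ii) $\int_{-r}^rq\le Cr\mu(r)$ and $M_F(r)\le Cr\mu(r)^{1/2}$.*

*(iii) Every sequence $r\to0$ has a subsequence along which $\Psi(rz)/\mu(r)$ converges locally uniformly in the upper half-plane. The limit is $\Psi_\infty=\pm z^kN_\infty$, where $N_\infty$ is a Nevanlinna function with $|N_\infty(\mathrm i)|=1$.*

*(iv) If $\int_{r/2<|x|<r}q=o(r\mu(r))$, every such limit has the form $d_0z^{k-1}+d_1z^k+d_2z^{k+1}$, with real coefficients and $d_0\ge0$.*

**Proof.** By reflection,

$$\Psi(z)=\frac1\pi\int_{-a}^a\frac{\operatorname{Im}\Psi(s)}{s-z}\,ds+\sum_{l\ge0}G_lz^l,$$

where the series converges near $0$ and has real coefficients. Put $I_n=\int_{-a}^aQ|s|^{-n}ds$. If $I_n<\infty$, expanding the kernel gives

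$$\begin{gathered}\Psi(z)=\sum_{l<n}\gamma_lz^l+z^n\Big(\frac1\pi\int_{-a}^a\frac{s^{-n}\operatorname{Im}\Psi(s)}{s-z}\,ds+G_n+O(|z|)\Big),\\ \gamma_l=G_l+\frac1\pi\int_{-a}^a s^{-l-1}\operatorname{Im}\Psi(s)\,ds.\end{gathered}\tag{3.8}$$

The term containing $z^n$ is $o(|z|^{n-1})$ nontangentially, by dominated convergence.

By (3.4), $\Psi(\mathrm ir)=O(r^2)$ and $Q=O(x^2)$. So $I_2<\infty$ and $\gamma_0=\gamma_1=0$. The real part of $\Psi(\mathrm ir)/(\mathrm ir)^2$ equals

$$-\frac1\pi\int_{-a}^a\frac{Q(s)}{|s|(s^2+r^2)}\,ds+O(1).$$

It is bounded, so $I_3<\infty$. Now (3.7) gives $\omega_F=o(r^2)$, and (3.3) and (3.4) give $M_F=o(r^2)$. Therefore $\Psi(\mathrm ir)=o(r^2)$ and $\gamma_2=0$.

Consider the odd $n$ for which $I_n<\infty$ and $\gamma_0=\dots=\gamma_{n-1}=0$. We have shown that $n=3$ is one of them. For each such $n$, the sign in (3.6) gives $I_n=\pi G_{n-1}\le C^n$. If there were infinitely many, $Q$ and hence $\sigma$ would vanish near $0$, which we have excluded. Let $k$ be the largest. We define a Nevanlinna function $N$ in two cases.

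*Case 1: $I_{k+2}<\infty$.* Then $(\gamma_k,\gamma_{k+1})\ne0$. Take $N=\pm(\gamma_k+\gamma_{k+1}z)$, with the sign making it a Nevanlinna function. Nontangentially, $\Psi=\pm z^kN+o(|z|^{k+1})$, and $|N(\mathrm ir)|\ge cr$.

*Case 2: $I_{k+2}=\infty$.* Take

$$N(z)=\frac1\pi\int_{-a}^a\frac{Q(s)|s|^{-k}}{s-z}\,ds-G_k .$$

Then $\Psi=-z^kN+O(|z|^{k+1})$, and $\operatorname{Im}N(\mathrm ir)/r\to\infty$.

In both cases put $\mu(r)=r^k|N(\mathrm ir)|$. The Schwarz–Pick inequality $r|N'(\mathrm ir)|\le\operatorname{Im}N(\mathrm ir)$ gives (i). Normality of the family $N(rz)/|N(\mathrm ir)|$ gives (iii).

We also have $\int_{-r}^rQ\le Cr\mu(r)$. In Case 1 this follows from $I_{k+2}<\infty$. In Case 2 it follows from $\operatorname{Im}N(\mathrm ir)\ge\frac1{2\pi}r^{-k-1}\int_{-r}^rQ$. Now (3.7) and Lemma 3.4 give (ii).

Assertion (iv) is clear in Case 1. In Case 2, dyadic summation in (3.6) gives $Q(\pm r)=o(\mu(r))$. The representing measure of $N(rz)/|N(\mathrm ir)|$ has density $Q(rs)|s|^{-k}/(\pi\mu(r))$, which tends to zero away from $0$. So the measure of $N_\infty$ is carried by $\{0\}$. This means that $N_\infty=-d_0/z-d_1-d_2z$ with $d_0\ge0$. ∎

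Integrating the Neumann data and using (ii), we obtain

$$|\operatorname{Im}F(r)|\le Cr\mu(r),\qquad |\operatorname{Im}P(-r)|\le Cr\mu(r)^{1/2}. \tag{3.9}$$

Set

$$\Lambda(r)=\log\frac{r^2}{\mu(r)},\qquad F_r(z)=\frac{F(rz)}{r^2},\qquad P_r(z)=\frac{P(rz)}r,\qquad \theta=\arg z .$$

Then $\Lambda\to\infty$ and $\Lambda=O(\log(1/r))$. We may assume $\Lambda\ge1$.

For a limit $\Psi_\infty$, let $T=z(z\Psi_\infty')'$. We have $T\not\equiv0$, because $\Psi_\infty\not\equiv0$ and $\Psi_\infty(\mathrm i\rho)\to0$ as $\rho\to0$. Moreover $z(z\Psi')'=zF'P'+2\mathrm iK_0zFF'$, and the last term is negligible by (ii). So, along the corresponding sequence,

$$e^{\Lambda}zF_r'P_r'\to T. \tag{3.10}$$

**Lemma 3.6.** *Along this sequence, locally uniformly in the upper half-plane off the zeros of $T$,*

$$\frac{\log|F_r'|}\Lambda\to-1+\frac\theta{2\pi},\quad \frac{\log|P_r'|}\Lambda\to-\frac\theta{2\pi},\quad \frac{\Lambda F_r}{zF_r'}\to2\pi\mathrm i,\quad \frac{\Lambda P_r}{zP_r'}\to-2\pi\mathrm i . \tag{3.11}$$

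*Locally uniformly in the whole upper half-plane,*

$$\frac{\Lambda(r)}{\mu(r)}(FP')(rz)\to2\pi\mathrm i\,T(z),\qquad \frac{\Lambda(r)}{\mu(r)}(F'P)(rz)\to-2\pi\mathrm i\,T(z). \tag{3.12}$$

**Proof.** Fix $R>1$. By (3.4), (3.9) and Lemma 3.5,

$$\max_{\overline{D_R}}|F_r|\le C_Re^{-\Lambda/2},\quad \int_0^R|F_r|\le C_Re^{-\Lambda},\quad \max_{\overline{D_R}}|P_r|\le C_R,\quad \int_{-R}^0|P_r|\le C_Re^{-\Lambda/2}.$$

The value $\log|F_r(z)|$ is at most the integral of $\log|F_r|$ against harmonic measure in $D_R$. On $(0,R)$ this measure has bounded density, and we use $\log|F_r|\le-\Lambda+e^\Lambda|F_r|$. Elsewhere we use the maximum bound. The harmonic measure of $(0,R)$ tends to $1-\theta/\pi$ as $R\to\infty$. Arguing in the same way for $P_r$, we get, locally uniformly,

$$\limsup\frac{\log|F_r|}\Lambda\le-1+\frac\theta{2\pi},\qquad \limsup\frac{\log|P_r|}\Lambda\le-\frac\theta{2\pi}. \tag{3.13}$$

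Cauchy's estimates on small discs give the same bounds for $F_r'$ and $P_r'$. The two bounds add up to $-1$, so (3.10) forces equality in both, off the zeros of $T$. This proves the first two limits in (3.11).

Differentiating these convergent harmonic functions gives $zF_r''/(\Lambda F_r')\to-\mathrm i/(2\pi)$. Hence, for small fixed $\delta$ and uniformly in $0\le s\le\delta$,

$$F_r'(ze^{-\mathrm is})=F_r'(z)\exp\Big(-\frac{s\Lambda}{2\pi}(1+o(1))\Big).$$

Integration along this arc gives

$$F_r(z)-F_r(ze^{-\mathrm i\delta})=(2\pi\mathrm i+o(1))\,zF_r'(z)/\Lambda.$$

By (3.13), $F_r(ze^{-\mathrm i\delta})$ is smaller than $F_r'(z)$ by a factor exponentially small in $\Lambda$. This proves the third limit. The fourth is obtained in the same way, using the arc $ze^{\mathrm is}$.

Now (3.10) gives (3.12) off the zeros of $T$. The maximum principle extends the convergence across them. ∎

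The next lemma is the source of the integer $j$.

**Lemma 3.7.** *Every limit $\Psi_\infty$ equals $-z^{k+1}$.*

**Proof.** Let $U=-\operatorname{Im}(FP')$. By (3.12) and compactness, for each fixed $\theta\in(0,\pi)$,

$$|U(re^{\mathrm i\theta})|\le C_\theta\,\mu(r)/\Lambda(r).$$

On the positive axis $U=w\sigma-p'\operatorname{Im}F$. Here $w\sigma\ge c|\sigma|$. By (3.4) and (3.9), the mean of $|p'\operatorname{Im}F|$ over $(0,\rho)$ is $O(\rho\mu(\rho))$.

Put $n=k+3$ and $\delta=\pi/n$. In the sector $S_\delta=\{|z|<a,\ 0<\arg z<\delta\}$, the function $U$ is the Poisson integral of its boundary values, since $U^2$ has a harmonic majorant. The map $z\mapsto z^n$ shows that harmonic measure at $re^{\mathrm i\theta}$, for small $r$ and $0<\theta\le\delta/2$, has the following properties.

- On the ray $\arg z=\delta$, its density with respect to $d\rho/\rho$ is at most $C\theta\min(\rho/r,r/\rho)^n$.
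- On the real axis, this density is at most $C_\theta\min(\rho/r,r/\rho)^n$. For $\theta=\delta/2$ it is at least $c$ on $(r/2,r)$.
- On the outer arc its density is $O(r^n)$.

By Lemma 3.5(i), each of the functions $\mu(\rho)/\Lambda(\rho)$ and $\rho\mu(\rho)$ is at most $C\max(1,\rho/r)^{k+2}$ times its value at $r$. Also $r^n+r\mu(r)=o(\mu(r)/\Lambda(r))$. Writing $\varpi$ for the harmonic measure, we obtain for fixed $\theta$

$$U(re^{\mathrm i\theta})=\int_0^aw\sigma\,d\varpi+\big(O(\theta)+o(1)\big)\frac{\mu(r)}{\Lambda(r)} .$$

Taking $\theta=\delta/2$ gives $\int_{r/2}^r|\sigma|\le Cr\mu/\Lambda$. Dropping the nonnegative integral and using (3.12) gives $\operatorname{Re}T(e^{\mathrm i\theta})\le C\theta$.

Repeat the argument in the mirror sector with $U=\operatorname{Im}(F'P)$. On the negative axis,

$$U=p^2/\beta+O(|p\sigma|)+\sigma'\operatorname{Im}P .$$

The last two terms have absolute mean $O(\rho\mu(\rho))$ over $(-\rho,0)$, by (3.9) and Lemma 3.5(ii). We obtain $\int_{-r}^{-r/2}p^2\le Cr\mu/\Lambda$ and $\operatorname{Re}T(-e^{-\mathrm i\theta})\le C\theta$.

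Since also $\sigma^2\le Cr^2\mu(r)$ on $(-r,0)$, Lemma 3.5(iv) applies. Thus

$$T(z)=(k-1)^2d_0z^{k-1}+k^2d_1z^k+(k+1)^2d_2z^{k+1},\qquad d_0\ge0.$$

Letting $\theta\to0$ gives $T(\pm1)\le0$. Every dilate of a limit $\Psi_\infty$ is a positive multiple of another limit, so $T\le0$ on the whole real axis. As $k$ is odd, the behaviour at $0$ forces first $d_0=0$ and then $d_1=0$. Finally $d_2=-1$, because $d_2\le0$ and $|\Psi_\infty(\mathrm i)|=1$. ∎

Put $j=(k-1)/2$. Lemma 3.7 gives $\mu(2r)/\mu(r)\to2^{2j+2}$. Hence $\mu(r)=r^{2j+2+o(1)}$ and $\Lambda(r)\sim2j\log(1/r)$. Now $T$ has no zeros in the upper half-plane. So (3.11) gives, for $z=re^{\mathrm i\theta}$ with $\theta\in(0,\pi)$ fixed,

$$|F(z)|=r^{2j+2-j\theta/\pi+o(1)},\qquad |P'(z)|=r^{j\theta/\pi+o(1)},\qquad \frac{zF'(z)}{F(z)}\sim-\frac{\mathrm ij}\pi\log\frac1r . \tag{3.14}$$

We also have

$$\frac1r\int_0^r|\sigma|=r^{2j+2+o(1)}. \tag{3.15}$$

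The upper bound is Lemma 3.5(ii). If the lower bound failed, then $\int_0^1|F_r|\le e^{-(1+c)\Lambda}$ along a sequence. The proof of (3.13) would then give $\limsup\Lambda^{-1}\log|F_r(\mathrm i)|<-3/4$, contradicting (3.14).

Almost everywhere on $\{x>0:\sigma=0\}$ we have $F'=0$. This set is therefore null, by the Luzin–Privalov uniqueness theorem. Choose $a$ with $\sigma(a)\ne0$, and let $\mathsf n(r)$ be the number of sign changes of $\sigma$ in $(r,a)$.

**Lemma 3.8.** *The number $\mathsf n(r)$ is finite, and $\mathsf n(r)\sim\dfrac j{2\pi^2}\log^2r$ as $r\to0$.*

**Proof.** *Upper bound.* Fix $\delta\in(0,1)$. Let $\gamma$ be the part of $\partial S_\delta$ consisting of the outer arc and the ray $\arg z=\delta$, oriented from $a$ to $0$. The function $\sigma$ has finitely many zeros on compact parts of $\gamma\setminus\{0\}$, by analyticity and because $\sigma(a)\ne0$. By (3.14), $\arg F$ is strictly monotone along the ray near $0$. Integrating its derivative shows that $\sigma=\operatorname{Re}F$ has

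$$\Big(\frac j{2\pi^2}+o(1)\Big)\log^2\rho \tag{3.16}$$

zeros on $\gamma\cap\{|z|\ge\rho\}$.

We claim that each $\xi\in(0,a)$ with $\sigma(\xi)\ne0$ can be joined to $\gamma$ by a path in $\overline{S_\delta}$ on which $|\sigma|\ge|\sigma(\xi)|/4$. Let $|v|\le C_1|\sigma|$ on $(0,a)$, and assume $C_1a\le1/2$. Put

$$\varphi=\operatorname{sign}(\sigma(\xi))\,\sigma-\tfrac12|\sigma(\xi)|\,(1-C_1\operatorname{Im}z),$$

and let $O$ be the component of $\{\varphi>0\}$ in $\overline{S_\delta}$ containing $\xi$. Then $\varphi$ is harmonic, and $\partial_\nu\varphi\le C_1\varphi$ on $O\cap\mathbb R$. If $O$ missed $\gamma$, testing with $\varphi\mathbf 1_O$ would give

$$\int_O|\nabla\varphi|^2\le C_1\int_{O\cap\mathbb R}\varphi^2\le C_1a\int_O|\nabla\varphi|^2 .$$

This forces $\varphi\mathbf 1_O=0$, a contradiction. The claim follows.

Now take points $\xi_0>\dots>\xi_n>r$ at which $\sigma$ alternates in sign. By (3.15), there is $\xi_*\le r$ with $|\sigma(\xi_*)|\ge r^{2j+2+o(1)}$. Append $\xi_*$ to the list, or replace $\xi_n$ by it, so that the signs still alternate.

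Paths from consecutive points are disjoint, since $\sigma$ has opposite signs on them. By planarity, their endpoints lie on $\gamma$ in the same order. So there are at least $n$ zeros of $\sigma$ on $\gamma$ before the last endpoint $\zeta_*$. Since $|F(\zeta_*)|\ge r^{2j+2+o(1)}$, formula (3.14) gives $|\zeta_*|\ge r^{1+\delta}$ for small $r$. By (3.16),

$$\mathsf n(r)\le\Big(\frac{j(1+\delta)^2}{2\pi^2}+o(1)\Big)\log^2r .$$

As $\delta$ is arbitrary, the upper bound follows.

*Lower bound.* Let $s_1>s_2>\cdots$ be the points of $(0,a)$ where $\sigma$ changes sign. By the upper bound, $\sum s_n<\infty$. Consider

$$\mathcal B(z)=\prod_n\frac{z-s_n}{z+s_n},\qquad \phi(z)=\pi^{-1/2}e^{-\log^2z}.$$

We have $|\mathcal B|\le1$ in the first quadrant. For one choice of sign, $\pm w\mathcal B\ge c|\mathcal B|$ a.e. on $(0,a)$.

Apply Cauchy's theorem to $\mathcal B(z)P'(z)\phi(z/r)/z$ in the quarter disc of radius $a$, and take imaginary parts. The outer arc contributes less than any power of $r$. By (3.14), the imaginary axis contributes at most $r^{j/2+o(1)}$. The tail $x>a$ of the following integral is also negligible, so

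$$\int_0^\infty|\mathcal B(x)|\,\phi(x/r)\frac{dx}x\le r^{j/2+o(1)} .$$

The measure $\phi(x/r)\,dx/x$ has mass one. Jensen's inequality gives

$$\sum_nV(s_n/r)\ge\Big(\frac j2+o(1)\Big)\log\frac1r,\qquad V(s):=\int_0^\infty\log\Big|\frac{x+s}{x-s}\Big|\,\phi(x)\frac{dx}x .$$

Here $V\ge0$, $\int_0^\infty V(s)\,ds/s=\pi^2/2$, and $V(s)\le Cs$ for $s\le1$.

Integrate over $\rho<r<a$ against $dr/r$. Each $s_n>\rho^{1+\delta}$ contributes at most $\pi^2/2$. The remaining points contribute at most $C\rho^{-1}\sum_{s_n\le\rho^{1+\delta}}s_n$, which is $o(1)$ by the upper bound. Hence

$$\frac{\pi^2}2\,\mathsf n(\rho^{1+\delta})\ge\Big(\frac j4+o(1)\Big)\log^2\rho .$$

Letting $\delta\to0$ completes the proof. ∎

**Proof of Theorem 2.1.** The alternatives exclude each other. If the first two fail, Lemma 3.8 gives infinitely many sign changes $s_n$, with $n\sim\frac j{2\pi^2}\log^2s_n$. Together with Lemma 3.1(i), the nullity of the zero set and (3.15), this is alternative 3. ∎

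**Proof of Theorem 2.2.** We use the coordinate $z\mapsto e^{\mathrm iz}$. Let $\mathcal T$ be the Neumann-to-Dirichlet map of $A$. It is compact from $L^2(\Gamma)$ to $C(\Gamma)$. With $a=1$, the difference $\mathcal Tv-\mathcal Sv$ extends harmonically to a fixed neighbourhood of $\{|z|\le1/2\}$, where it is bounded by $C\|v\|_\infty$.

We choose a large number $B\ge1$, then a large $b_{\max}$, and then a small $\eta$. Constants $C$ and $O(\cdot)$ below are independent of all three.

*Step 1: a fixed point problem.* Let $\mathcal K$ be the set of triples $(w,\hat v,b)\in L^2(0,1)^2\times\mathbb R$ with

$$|w|\le2,\qquad |\hat v(x)|\le x^{3/2},\qquad |b|\le b_{\max}.$$

It is convex and weakly compact. For such a triple, extend $w$ by zero and define

$$\vartheta=-\mathcal Tw,\qquad p=\vartheta-\vartheta(0),\qquad v=\begin{cases}\hat v&\text{on }(0,1),\\ p&\text{elsewhere},\end{cases}\qquad y=\mathcal Tv .$$

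By (3.2), the hypotheses on $v,w$ in Lemma 3.2 hold with absolute constants. By (3.1), $y'(0)$ exists and is bounded. Put

$$\psi(x)=y(0)+y'(0)\sin x-b\sin^2x-B\sin^3x,\qquad \sigma=y-\psi .$$

By (3.1) and Lemma 3.2(i), on $(0,1/2]$,

$$Z:=\frac\sigma{\sin^2x}=b+B\sin x+x^{-2}\mathcal Rv+O(1). \tag{3.17}$$

In particular $|\sigma|\le C(B+b_{\max})x^{3/2}$ on $(0,1)$. Choose $\eta$ so small that, for all triples,

$$\eta|\sigma|\le x^{3/2},\qquad \eta|p|+\eta^2|\sigma|\le\tfrac12\qquad\text{on }(0,1).$$

Call a measurable $\chi:(0,1)\to[0,1]$ *admissible* if $\chi=1$ where $\sigma>0$ and $\chi=0$ where $\sigma<0$. Fix $\varepsilon\in(0,1/2)$. Assign to $(w,\hat v,b)$ the set of triples

$$\Big(\chi\,(2+\eta p+\eta^2\sigma_+)-1,\ \ -\eta\sigma_+,\ \ \Pi\big(b-\sigma(\varepsilon)\big)\Big),\qquad \chi\text{ admissible},$$

where $\sigma_+=\max(\sigma,0)$ and $\Pi$ is the projection onto $[-b_{\max},b_{\max}]$.

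This set is a nonempty convex subset of $\mathcal K$. Weak convergence in $\mathcal K$ implies uniform convergence of $p$ and $\sigma$. For the coefficient $y'(0)$, this uses (3.1) and $|v(s)/s|\le C(1+|\log|s||)$. The graph of the map is therefore weakly closed.

The Kakutani–Fan–Glicksberg theorem [6] states that a map with closed graph and nonempty convex values, from a compact convex subset of a locally convex space into itself, has a fixed point. At a fixed point,

$$w=\chi\,(2+\eta p+\eta^2\sigma_+)-1,\qquad \hat v=-\eta\sigma_+ . \tag{3.18}$$

In particular $w\operatorname{sign}\sigma\ge1/2$ where $\sigma\ne0$.

*Step 2: zeros accumulate.* By (3.17), Lemma 3.2(ii) applies with a constant depending only on $B$. Thus a zero of $\sigma$ in $(0,1/2]$ bounds $|Z(1/2)|$, and hence $|b|$, in terms of $B$.

Choose $b_{\max}$ larger than this bound, and so large that $b=\pm b_{\max}$ implies $\pm Z(1/2)>0$. If $b=\pm b_{\max}$, then $\pm\sigma(\varepsilon)>0$, contradicting $b=\Pi(b-\sigma(\varepsilon))$. So $|b|<b_{\max}$ and $\sigma(\varepsilon)=0$. Lemma 3.2(ii) now bounds $W$ on $[\varepsilon,1/2]$ independently of $\varepsilon$.

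Take a weak limit along a sequence $\varepsilon\to0$. The limit satisfies (3.18), and its function $W$ is bounded on $(0,1/2]$. Hence the zeros of $\sigma$ accumulate at $0+$, since otherwise $|W(x)|\to\infty$.

*Step 3: optimality.* Put $\alpha_0=\vartheta(0)$ and $u=v-\lambda$. On $(0,1)$ define

$$E=2/\eta+p+\eta\sigma_+>0,\qquad e_1=(1-\chi)E,\qquad e_2=\chi E,$$

and let $e_1=e_2=0$ elsewhere. Choose $d$ so large that both constraints are inactive outside $(0,1)$. On $(0,1)$ we have

$$g_1+u=-\eta\sigma_+,\quad g_2+u=\eta\min(\sigma,0),\quad E=\vartheta-\alpha-u,\quad \partial_\nu\vartheta=-w=1-\eta e_2 .$$

Outside $(0,1)$ we have $u=\vartheta-\alpha$ and $\partial_\nu\vartheta=0$. So the pair is stationary. The problem is strongly convex, so this pair is its unique solution.

Assumptions (A1)–(A3) hold by construction, and (A4) reads $0<1<2$. The functions $\sigma,p$ are those of Lemma 3.1, with $Y=\operatorname{Re}\psi(z)$ and $\Theta=\alpha_0$.

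Step 2 excludes alternative 1. Under alternative 2 we would have $F'\equiv0$, and hence $\sigma=0$ on $(0,1/2)$. But

$$\sigma=b\sin^2x+B\sin^3x+O(1), \tag{3.19}$$

so this is impossible for large $B$. Thus alternative 3 holds.

*Step 4: $j=1$ for large $B$.* In this example

$$H=\tfrac12p^2\quad(x<0),\qquad H=\sigma-(2+\eta p)\sigma_+-\tfrac12\eta^2\sigma_+^2\le-\tfrac12|\sigma|\quad(0<x<1).$$

Here $H_x=0$. By (3.5), the function $\Psi_*(z)=\int_0^zF'P'\,d\zeta$ has imaginary part $H$ on $(-1/2,1/2)$.

The data $v,w$ are bounded by absolute constants. Hence, in $D_{1/2}$,

$$|F'P'|\le C(B+|b|)\log^2(\operatorname{Im}z).$$

So the $C^{1/2}$ norm of $\Psi_*$ is at most $C(B+|b|)$. Decompose $\Psi_*$ as in the proof of Lemma 3.5, with $a=1/4$. Cauchy's estimates for the holomorphic part give $|G_4|\le C(B+|b|)$.

Suppose that $j\ge2$. Then $\mu(r)\le r^{6+o(1)}$. Lemma 3.5(ii) and (3.10) give $\int_{-1/4}^{1/4}|H||x|^{-5}dx<\infty$ and $\Psi_*(\mathrm ir)=o(r^4)$. Expansion (3.8), applied to $\Psi_*$ with $n=5$, shows that $\gamma_4=0$. Therefore

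$$\frac12\int_0^{1/4}\frac{|\sigma|}{x^5}\,dx\le\int_{-1/4}^{1/4}\frac{|H|}{|x|^5}\,dx=\pi G_4\le C(B+|b|).$$

Suppose this held along a sequence $B\to\infty$. By (3.19), a subsequence of $\sigma/(B+|b|)$ converges to $b'\sin^2x+B'\sin^3x$ with $|b'|+B'=1$. This limit is not integrable against $x^{-5}\,dx$, which contradicts Fatou's lemma. Hence $j=1$ for all sufficiently large $B$. ∎

## References

[1] W. Alt, R. Griesse, N. Metla, A. Rösch, Lipschitz stability for elliptic optimal control problems with mixed control-state constraints, *Optimization* 59 (2010), 833–849.

[2] C. Christof, A bang-bang solution with infinitely many switching points for a parabolic boundary control problem with terminal observation, arXiv:2506.12768.

[3] G. De Philippis, L. Spolaor, B. Velichkov, (Quasi-)conformal methods in two-dimensional free boundary problems, *J. Eur. Math. Soc.* 27 (2025), 3369–3406.

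[4] A. T. Fuller, Relay control systems optimized for various performance criteria, *Proc. First IFAC Congress*, Moscow, 1960.

[5] J. B. Garnett, *Bounded Analytic Functions*, Academic Press, 1981.

[6] I. L. Glicksberg, A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points, *Proc. Amer. Math. Soc.* 3 (1952), 170–174.

[7] B. T. Kien, N. Q. Tuan, C.-F. Wen, J.-C. Yao, $L^\infty$-stability of a parametric optimal control problem governed by semilinear elliptic equations, *Appl. Math. Optim.* 84 (2021), 849–876.

[8] H. Lewy, On the coincidence set in variational inequalities, *J. Differential Geom.* 6 (1972), 497–501.

[9] D. J. Newman, Rational approximation to $|x|$, *Michigan Math. J.* 11 (1964), 11–14.

[10] V. H. Nhu, N. Q. Tuan, N. B. Giang, N. T. T. Huong, Lipschitz continuity of solutions and corresponding multipliers to distributed and boundary semilinear elliptic optimal control problems with mixed pointwise control-state constraints, arXiv:2105.09857.

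[11] H. Robbins, Junction phenomena for optimal control with state-variable inequality constraints of third order, *J. Optim. Theory Appl.* 31 (1980), 85–99.

[12] A. Rösch, F. Tröltzsch, On regularity of solutions and Lagrange multipliers of optimal control problems for semilinear equations with mixed pointwise control-state constraints, *SIAM J. Control Optim.* 46 (2007), 1098–1115.

[13] N. H. Son, T. A. Dao, Locally Hölder continuity of the solution map to a boundary control problem with finite mixed control-state constraints, arXiv:2211.14211.

[14] L. N. Trefethen, Y. Nakatsukasa, J. A. C. Weideman, Exponential node clustering at singularities for rational approximation, quadrature, and PDEs, *Numer. Math.* 147 (2021), 227–254.

[15] M. I. Zelikin, V. F. Borisov, *Theory of Chattering Control*, Birkhäuser, 1994.
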